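# The Price of Safe Attention in Personalized Federated Learning with Gaussian Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAMP couples $m$ clients through an attention-inducing function of their pairwise distances. We ask whether this function can be chosen so that collaboration never does worse than separate training, and what such a promise costs. We first show that, for strongly convex losses, a suitably weighted logarithmic function lowers the risk of every Gaussian least-squares client of effective dimension above two, whatever independent data the others hold. For Gaussian mean estimation in high dimension, we then find the exact trade-off between worst-case excess risk and the benefit to a group of $n$ identical clients. It covers the global minimizers of the objective for all attention-inducing functions fixed in advance. With no excess risk, an arbitrarily well-separated group can be pulled at most a fraction $2n/m$ of the way to its mean, and the constant 2 is sharp.

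## 1 Introduction

Personalized federated learning lets clients with different data distributions learn from each other. Huang et al. (2021) proposed FedAMP, in which clients with closer models exchange more heavily weighted messages. The weights come from an *attention-inducing function*, which the designer picks from a large class. Their analysis concerns convergence and leaves the statistical effect of this choice open.

Consider a hospital invited to join a federation. It cannot inspect the other hospitals' data, and it can always train alone. It may therefore ask for a promise that joining will not increase its expected error. Attention looks well suited to such a promise, since it appears to pool similar clients and ignore the rest. We determine how far this is true, and make two contributions.

First, the promise can be kept. We give a one-dimensional condition on the attention function under which, for strongly convex losses, FedAMP converges linearly and its limit beats separate training for each Gaussian least-squares client of effective dimension above two. The guarantee holds at finite sample sizes and assumes no similarity between clients. The function $\log(1+t/\sigma)$ meets the condition with suitable parameters. The three examples of Huang et al. cannot keep the promise under any fixed tuning.

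Second, the promise has a price. In the Gaussian location model with large dimension, we compute the least worst-case excess risk of the global minimizer that is compatible with a given benefit to a group. The price depends on the group's *share of the federation*, even when everyone else is arbitrarily far away. Nearly complete pooling can be safe exactly when this share is at least $1/2$. If the objective must be convex, the threshold is $1/\sqrt2$.

## 2 Related Works

Our work is related to pairwise penalties, safe multi-task learning and shrinkage estimation.

Concave pairwise penalties are used for subgroup recovery under separation conditions (Ma and Huang 2017). Multi-task averaging (Feldman, Gupta and Frigyik 2014) uses a quadratic pairwise penalty and finds that the ideal weight for two tasks is proportional to their inverse squared distance. Our weights have this tail, but depend on the fitted models of all clients. The dependence on group share that we find resembles the resolution limit of modularity (Fortunato and Barthélemy 2007).

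Duan and Wang (2023) and Kim (2026) analyze penalized multi-task estimators that match separate training up to constant and logarithmic factors on unrelated tasks. Blanchard, Fermanian and Marienwald (2024) approach an oracle risk as the dimension grows. Our guarantee has factor one in fixed dimension.

Exact domination is known for explicit shrinkage formulas, from Baranchik (1970), Bock (1975) and George (1986) to the multi-source rules of Jing et al. (2026) and Wang and Lin (2026). For two clients in the location model, our condition is Baranchik's. To our knowledge, neither its extension to the implicit minimizer of an $m$-client pairwise objective nor a sharp trade-off over all such objectives was known.

Our proofs borrow Stein's (1981) identity, a matrix inequality of Choi (1974), the half-quadratic representation of Geman and Reynolds (1992), and the truncated quadratic of Blake and Zisserman (1987).

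## 3 Safe Collaboration Problem

In this section, we recall the objective of FedAMP and define its harm and its benefit.

There are $m\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. Their models $w_i$ are the rows of $W$. The objective is
$$\mathcal G(W)=\sum_iF_i(w_i)+\lambda\mathcal A(W),\qquad \mathcal A(W)=\sum_{i<j}A(\|w_i-w_j\|^2).\tag{1}$$
Here $\lambda>0$ and $A$ is *attention-inducing*: it is non-linear, continuous, nondecreasing and concave on $[0,\infty)$, it is $C^1$ on $(0,\infty)$, $A(0)=0$, and $A'(0^+)<\infty$. With step size $\lambda\eta$, FedAMP iterates
$$U^k=W^{k-1}-\eta\lambda\nabla\mathcal A(W^{k-1}),\qquad W^k=\arg\min_W\sum_iF_i(w_i)+\tfrac1{2\eta}\|W-U^k\|^2 .$$
The pair $(\lambda,A)$ is fixed before the data are seen, and $\hat W$ denotes a global minimizer of (1). We write
$$P(r)=m\lambda A(r^2),\qquad a(r)=2m\lambda A'(r^2),\qquad f(u)=\frac u{1+u}.$$
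We call $a$ the *weight* and $P'(r)=ra(r)$ the *force*. For a pair $e=\{i,j\}$ with $i<j$, let $w_e=w_i-w_j$ and $r_e=\|\hat w_e\|$.

In the *location model*, $F_i(w)=\frac12\|w-x_i\|^2$ and $x_i=\theta_i+z_i$, with independent $z_i\sim N(0,I/d)$. In matrix form, $X=\Theta+Z$. Separate training has risk 1 per client, and $\hat W$ is almost surely unique (Appendix B).

**Definition 1.** In the location model, the *harm* of $(\lambda,A)$ is
$$\Delta=\sup_\Theta\tfrac1m\mathbb E\|\hat W-\Theta\|^2-1 .$$
Since $X$ is minimax, $\Delta\ge0$. The pair is *safe* if $\Delta=0$.

**Definition 2.** Let $2\le n\le m$ and $0<s\le1$. Let $R(D)$ be the supremum of $\frac1n\sum_{i\le n}\mathbb E\|\hat w_i-\theta_i\|^2$ over all $\Theta$ with $\theta_1=\dots=\theta_n$ and $\|\theta_j-\theta_1\|\ge D$ for $j>n$. The pair *pools $n$ clients at level $s$* if
$$\lim_{D\to\infty}R(D)\le\tfrac1n+\left(1-\tfrac1n\right)(1-s)^2 .$$

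The right side is the risk of moving each member a fraction $s$ of the way to the group's sample mean.

## 4 Safe Attentive Message Passing

In this section, we give a general condition for safety, exhibit a function that meets it, and show that the usual choices fail.

### 4.1 A General Condition

**Definition 3.** The pair $(\lambda,A)$ is *$c$-regular* if $A\in C^2[0,\infty)$ and $\chi(r)=r^2a(r)(1+a(r))$ is nondecreasing and at most $c$.

A regular pair has $a>0$ everywhere, and its force tends to zero.

**Theorem 1.** *Let $(\lambda,A)$ be $c$-regular, and let every $F_j$ be $C^2$ with $\nabla^2F_j\succeq I$.*

*(a) $\mathcal G$ is $\frac12$-strongly convex. For $0<\eta\le1/a(0)$, each FedAMP iteration contracts the distance to $\hat W$ by the factor $(1+\eta/2)/(1+\eta)$.*

*(b) Suppose $F_i(w)=\frac12\|y-Mw\|^2$ with $M$ fixed and $y\sim N(M\theta_i,\nu I)$, and the other losses are independent of $y$. Put $H=M^\top M$ and $d_{\rm eff}=\operatorname{tr}H^{-1}/\|H^{-1}\|_{\rm op}$. Then for all $\theta_i$,*
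$$\mathbb E\|M(\hat w_i-\theta_i)\|^2\le\nu d-\frac{\|H^{-1}\|_{\rm op}}m\Big[2\nu(d_{\rm eff}-2)-\big(1-\tfrac1m\big)c\Big]\sum_{e\ni i}\mathbb Ef(a(r_e)).$$

*(c) In the location model, for all $\Theta$,*
$$\mathbb E\|\hat W-\Theta\|^2\le m+\frac1m\Big[c-4+\frac8d\Big]\sum_e\mathbb Ef(a(r_e)).$$

Separate training has risk $\nu d$ in (b). Hence client $i$ strictly gains whenever the bracket is positive. The other clients need not follow any statistical model. The proof is in Appendix A.

### 4.2 Logarithmic Attention

Take $A(t)=\log(1+t/\sigma)$ and $c=2m\lambda$. With $t=r^2$,
$$a=\frac c{\sigma+t},\qquad \chi=\frac{ct(t+\sigma+c)}{(t+\sigma)^2}.$$
The derivative of $\chi$ in $t$ has the sign of $t(\sigma-c)+\sigma(\sigma+c)$, and $\chi\to c$. So the pair is $c$-regular if $\sigma\ge c$. Under the assumptions of Theorem 1(b), client $i$ strictly gains when
$$\lambda<\frac{\nu(d_{\rm eff}-2)}{m-1},\qquad\sigma\ge2m\lambda .$$
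Only the formula for the message weights changes in the algorithm.

### 4.3 Attention That Is Never Safe

**Proposition 1.** *In the location model, $(\lambda,A)$ is not safe if $d\le2$, or if $\mathcal A$ is convex, or if $\int_0^\infty A'(t)\,t^{(d-1)/2}\,dt<\infty$.*

The last case covers the negative exponential, SCAD and MCP functions suggested by Huang et al. Together with Section 4.2, the proposition shows that safe pairs exist exactly when $d\ge3$. Appendix B reduces it to classical facts about one Gaussian mean.

## 5 Trade-off Analysis of FedAMP

In this section, we determine how much harm a given level of pooling requires in the location model. Put $\varepsilon=n/m$ and, for $0<s\le1$ and $p\in\{1,2\}$,
$$k(s)=1-s+\frac s\varepsilon,\qquad b(s)=\frac s{\varepsilon k(s)},\qquad\Gamma_p(s)=b(s)\big(b(s)k(s)^p-2\big)_+ .$$
All three are nondecreasing. Set $\Gamma_p(s)=0$ for $s\le0$.

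**Theorem 2.** *For all $d$ and $2\le n\le m$, every pair that pools $n$ clients at level $s$ satisfies*
$$\Delta\ge\big(1-\tfrac1m\big)\,\Gamma_1\big(s-6d^{-1/4}\big).$$
*If $\mathcal G$ is convex, the same holds with $\Gamma_2$. Moreover, if the pair is safe, then $s\le200\,n/m$ in every dimension.*

Theorem 2 is uniform over attention functions and over $m$. The mechanism is that a group feels only a fraction $\varepsilon$ of the total attraction. Attraction strong enough to pool it must also collapse some federation of dissimilar clients. The proof is in Appendix C.

Both $\Gamma_1$ and $\Gamma_2$ are attained in high dimension.

**Theorem 3.** *Fix $2\le n\le m$, $s\in(0,1)$, $p\in\{1,2\}$ and $\zeta>0$. There is a pair that, for all large $d$, pools $n$ clients at level $s$ and satisfies*
$$\Delta\le\big(1-\tfrac1m\big)\Gamma_p(s)+\zeta .$$
*For $p=2$ the pair is regular, so $\mathcal G$ is convex. If $b(s)k(s)^p<2$, the pair can be chosen exactly safe for all large $d$.*

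The proof is in Appendix D. Solving $bk^p=2$ gives the following limits as $d\to\infty$.

| | All pairs | Pairs with convex $\mathcal G$ |
|---|---|---|
| Supremum of safe pooling levels | $\min\{1,2\varepsilon\}$ | $\min\{1,\frac{4\varepsilon}{1+\sqrt{9-8\varepsilon}}\}$ |
| Every level $s<1$ can be safe iff | $\varepsilon\ge1/2$ | $\varepsilon\ge1/\sqrt2$ |
| Least harm as $s\to1$ | $(1-\frac1m)(\varepsilon^{-1}-2)_+$ | $(1-\frac1m)(\varepsilon^{-2}-2)_+$ |

For example, take a group of 10 among 62 clients, the sizes in the EMNIST experiment of Huang et al. Full pooling gives risk $0.10$. The best safe pair gives about $0.51$, and the best safe pair with a convex objective about $0.72$.

Protecting each client individually costs only a further constant factor in $s$. At $s=0.6\varepsilon$ we have $bk^2\le0.96$. The regular pair of Appendix D can then be taken with $c<2$, and Theorem 1(b) gives every client a strict gain for large $d$.

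The price comes from the pairwise form of (1). For $d>m$, apply James–Stein shrinkage to $x_i$ toward the affine hull of the other observations. Its risk never exceeds 1. The standard bound (Casella and Hwang 1982) gives conditional risk at most $m/d+f(\rho^2)$, where $\rho$ is the distance from $\theta_i$ to the hull. In a group of $n$ we have $\mathbb E\rho^2\le1/(n-1)$, so by Jensen's inequality the risk is at most $1/n+m/d$.

## 6 Conclusions

With logarithmic attention and strongly convex losses, FedAMP can guarantee an improvement to each Gaussian least-squares client of effective dimension above two. In the high-dimensional location model, the benefit that any safe attention function can guarantee to a separated group is set by the group's share of the federation. The trade-off concerns global minimizers with hyperparameters fixed in advance. It does not cover data-driven tuning, non-global stationary points, or the normalized weights of HeurFedAMP.

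## Appendix A: Proof of Theorem 1

**One pair.** Let $\phi(r)=ra(r)$. The Hessian $J$ of $w\mapsto P(\|w\|)$ at $w=ru$, with $\|u\|=1$, has eigenvalue $\phi'\le a$ along $u$ and eigenvalue $a$ on $u^\perp$. Since $\chi=\phi(r+\phi)$ is nondecreasing, $\phi'\ge-a/(1+2a)$. Hence $f(\phi')\ge-f(a)$, and
$$-\tfrac12I\preceq J\preceq a(0)I,\qquad f(J)\succeq f(a)(I-2uu^\top),\qquad\phi^2=\chi f(a)\le cf(a).\tag{2}$$

**Part (a).** Define $B$ by $(BW)_e=w_e/\sqrt m$. Then $B^\top B$ is the centering projection, so $\|B\|_{\rm op}\le1$. The Hessian of $\lambda\mathcal A$ is $B^\top\mathbf JB$ with $\mathbf J=\operatorname{diag}(J_e)$, so its spectrum lies in $[-\frac12,a(0)]$. This gives strong convexity. The gradient step is $(1+\eta/2)$-Lipschitz, the proximal step is $(1+\eta)^{-1}$-Lipschitz, and their composition fixes $\hat W$.

**A matrix inequality.** For any $C$ with $\|C\|_{\rm op}\le1$,
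$$(I+C^\top\mathbf JC)^{-1}\preceq I-C^\top f(\mathbf J)C.\tag{3}$$
To see this, let $E$ be the isometry obtained by stacking $C$ on $(I-C^\top C)^{1/2}$, and let $\Lambda=\operatorname{diag}(I+\mathbf J,I)\succ0$. Then (3) is Choi's inequality $(E^\top\Lambda E)^{-1}\preceq E^\top\Lambda^{-1}E$, which follows from
$$v^\top(E^\top\Lambda E)^{-1}v=\max_z\{2\langle Ev,Ez\rangle-\langle Ez,\Lambda Ez\rangle\}\le\langle Ev,\Lambda^{-1}Ev\rangle .$$

**Part (b).** Condition on the other losses. Let $x\sim N(\theta_i,\nu H^{-1})$ be the least-squares estimate, and put $g=x-\hat w_i$. Stationarity gives
$$Hg=\frac1m\sum_{j\ne i}a(r_{ij})(\hat w_i-\hat w_j).$$
By Cauchy–Schwarz and (2),
$$g^\top Hg\le\|H^{-1}\|_{\rm op}\frac{m-1}{m^2}\,c\sum_{e\ni i}f(a(r_e)).\tag{4}$$

Let $\mathbf H=\operatorname{diag}(\nabla^2F_j(\hat w_j))\succeq I$. By the implicit function theorem, $\partial\hat w_i/\partial x=[(\mathbf H+B^\top\mathbf JB)^{-1}]_{ii}H$. Applying (3) with $C=B\mathbf H^{-1/2}$ gives
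$$[(\mathbf H+B^\top\mathbf JB)^{-1}]_{ii}\preceq H^{-1}-H^{-1}\Big(\frac1m\sum_{e\ni i}f(J_e)\Big)H^{-1}.$$
Multiply by $H$, take traces and use (2):
$$\operatorname{div}_xg\ge\frac1m\big(\operatorname{tr}H^{-1}-2\|H^{-1}\|_{\rm op}\big)\sum_{e\ni i}f(a(r_e)).\tag{5}$$
Both $g$ and its derivative are bounded. By Stein's identity, the risk equals $\nu d+\mathbb E[g^\top Hg-2\nu\operatorname{div}g]$. Now insert (4) and (5).

**Part (c).** Sum Stein's identity and (5) over clients, with $H=I$ and $\nu=1/d$. In place of (4), use $\|B\|_{\rm op}\le1$ to get
$$\|X-\hat W\|^2\le\frac1m\sum_e\phi(r_e)^2\le\frac cm\sum_ef(a(r_e)).\qquad\blacksquare$$

## Appendix B: Reduction to One Pair and Proof of Proposition 1

The *isolated problem* for $N$ clients is (1) with the other clients deleted and $(\lambda,A)$ unchanged. With $\varepsilon=N/m$, and bars denoting averages, its objective equals
$$\frac N2\|\bar w-\bar x\|^2+\frac1N\sum_e\Big[\tfrac12\|w_e-x_e\|^2+\varepsilon P(\|w_e\|)\Big].\tag{6}$$
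Let $V(X)$ be its minimum. The function $V-\frac12\|X\|^2$ is concave, hence differentiable almost everywhere. At such points $\nabla V=X-\hat W$ for every minimizer, so the minimizer is unique.

Let $L$ be the graph Laplacian with edge weights $a(r_e)/m$, and let $S=L(I+L)^{-1}$. Stationarity gives
$$g:=X-\hat W=L\hat W=SX.\tag{7}$$

Define $\psi(\alpha)=\sup_{r\ge0}\{P(r)-\alpha r^2/2\}$, which is nonnegative and lower semicontinuous. By concavity of $A$,
$$P(r)=\min_{0\le\alpha\le a(0)}\{\alpha r^2/2+\psi(\alpha)\},$$
and for $r>0$ the only minimizer is $\alpha=a(r)$. Thus the bracket in (6), minimized over $w_e$, equals $\mu_\varepsilon(\|x_e\|^2/2)$, where
$$\mu_\varepsilon(t)=\min_{0\le\alpha\le a(0)}\{f(\varepsilon\alpha)t+\varepsilon\psi(\alpha)\}.$$
This function is nonnegative, nondecreasing, concave and 1-Lipschitz.

Let $\xi\sim\chi_d^2/d$. For $X=\sqrt v\,Z$, put
$$\Phi_N(v)=\frac{2\,\mathbb EV(X)}{N-1},\qquad\ell_N(v)=\frac{\mathbb E\langle g,X\rangle}{(N-1)v}\in[0,1].$$

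**Lemma 1.** *For $v,v'>0$:*

1. *$\mathbb E\mu_\varepsilon(v\xi)\le\Phi_N(v)\le\mu_\varepsilon(v)$.*
2. *$\Phi_N(v')\le\Phi_N(v)+(v'-v)\ell_N(v)$. In particular, $\Phi_N$ is concave and $\Phi_N'=\ell_N$ almost everywhere.*
3. *If $v\ge1$ and the $\theta_i$ are independent $N(0,(v-1)I/d)$, then $\mathbb E\|\hat W-\Theta\|^2-N\ge(N-1)\big(v\ell_N(v)^2-2\ell_N(v)\big)$.*

*Proof.* For 1, note that $\|x_e\|^2/2$ is distributed as $v\xi$. Minimizing each bracket in (6) separately gives the lower bound. For the upper bound, take $w_i=\bar x+(x_i-\bar x)/(1+\varepsilon\alpha)$ with $\alpha$ optimal for $\mu_\varepsilon(v)$.

For 2, replace each $P(\|w_e\|)$ by its quadratic majorant with $\alpha=a(r_e)$. This gives $V(X')\le\frac12\langle X',SX'\rangle+\text{const}$, with equality at $X'=X$. Take $X'=\sqrt{v'/v}\,X$ and average.

For 3, $X$ has the law of $\sqrt v\,Z$, and the conditional mean of the noise is $X/v$. The left side is therefore $\mathbb E\|g\|^2-2(N-1)\ell_N(v)$. The rows of $g$ sum to zero, and the centered $X$ has mean square $(N-1)v$. Cauchy–Schwarz gives $\mathbb E\|g\|^2\ge(N-1)v\ell_N(v)^2$. ∎

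**Lemma 2.** *If $\Delta<\infty$, the force is bounded. If $\Delta=0$, it tends to zero.*

*Proof.* Lemma 1(3) gives $\ell_m(v)\le2/v+\sqrt{2\Delta/v}$ for $v\ge1$. So $\Phi_m(v)$ is $O(\sqrt v)$, or $O(\log v)$ if $\Delta=0$. The same holds for $\mu_1$, because $\Phi_m(v)\ge\Pr(\xi\ge1)\mu_1(v)$. Since $\mu_1(2r^2)\ge\min\{r^2/2,P(r)\}$, we get $P(r)=O(r)$ or $O(\log r)$, respectively. Finally, $ra(r)\le2P(r)/r$ by concavity of $A$. ∎

**Lemma 3.** *Fix the means of a set of clients, and let all other means tend to infinity. If the force tends to zero, the total risk of the set tends to its isolated risk. If the force is only bounded, then along some such sequence the limit is at least the isolated risk.*

*Proof.* Let $\phi=P'\le K$. By (7), every $\|\hat w_j-x_j\|\le K$. Fix the noise. The models of the set minimize the isolated objective plus $\sum_i\Psi(w_i)$, where $\Psi(w)=\frac1m\sum_{j\text{ outside}}P(\|w-\hat w_j\|)$.

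Suppose $\nabla\Psi$ tends to a deterministic constant $u$, locally uniformly. Then every limit point solves the isolated problem with data $x_i-u$. Almost surely, the models therefore converge to the isolated solution shifted by $-u$. The average of the isolated solution is unbiased. By dominated convergence, the risk tends to the isolated risk plus $\|u\|^2$ per client.

If $\phi\to0$, this applies with $u=0$. In general, since $\phi(r)/r$ is nonincreasing, so is $\phi(r)-K\log r$. On $[l^2,2l^2]$ the latter drops by at most $2K$. Hence $\phi$ oscillates by at most $3K/l$ on one of the $l$ subintervals of length $l$. Let $D_l$ be its midpoint, pass to a subsequence along which $\phi(D_l)$ converges, and place all outside means at $(D_l,0,\dots,0)$. Then $\nabla\Psi$ converges as required. ∎

**Proof of Proposition 1.** Suppose the pair is safe. By Lemma 2 the force tends to zero. This excludes convex $\mathcal A$, for which the force is nondecreasing and not identically zero.

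Send clients $3,\dots,m$ to infinity and away from each other. By Lemma 3 and translation invariance, each has limiting risk 1. So the isolated pair $\{1,2\}$ has total risk at most 2. By (6), it estimates $\vartheta=\theta_1-\theta_2$ by some $y-\gamma(y)$, where $y=x_1-x_2$, with risk nowhere above that of $y$. Here $\|\gamma\|\le K:=\sup P'$, and $\gamma(y)\ne0$ for small $y\ne0$.

By strict convexity of the loss, $y-\gamma(y)/2$ strictly dominates $y$. For $d\le2$ this is impossible, because $y$ is admissible (Stein 1956).

Under the integral condition, $\gamma$ is integrable on $\mathbb R^d$, since $\|\gamma(y)\|\le\|y\|\,a(\|y\|-K)$ for $\|y\|>K$. Integrate the risk difference $\mathbb E[\|\gamma(y)\|^2-2\langle\gamma(y),y-\vartheta\rangle]$ over $\vartheta\in\mathbb R^d$. The cross term vanishes by Fubini's theorem. What remains is $\int\|\gamma\|^2>0$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

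From now on $\varepsilon=n/m$. The next lemma transfers pooling in the group to shrinkage of the whole federation.

**Lemma 4.** *Let $t,t'>0$, let $\alpha$ be optimal for $\mu_\varepsilon(t)$, and let $\alpha'$ be optimal for $\mu_1(t')$. Put $k=(1+\alpha)/(1+\varepsilon\alpha)$. If $t'<tk$, then $\alpha'\ge\alpha$. If $\mathcal G$ is convex, $t'<tk^2$ suffices.*

*Proof.* Suppose $\alpha'<\alpha$. The two optimality conditions give
$$\frac t\varepsilon\big(f(\varepsilon\alpha)-f(\varepsilon\alpha')\big)\le\psi(\alpha')-\psi(\alpha)\le t'\big(f(\alpha)-f(\alpha')\big).$$
Dividing by $\alpha-\alpha'$ yields $t'\ge tk\,(1+\alpha')/(1+\varepsilon\alpha')\ge tk$.

If $\mathcal G$ is convex, restrict it to centered $W$ with $w_2=\dots=w_m$. By (6), $r^2/2+P(r)$ is convex, so $r(1+a(r))$ is nondecreasing. The optimal lengths of $w_e$ in the two one-pair problems are $r=\sqrt{2t}/(1+\varepsilon\alpha)$ and $r'=\sqrt{2t'}/(1+\alpha')$. Joint optimality gives $\alpha=a(r)$ and $\alpha'=a(r')$, so $r'>r$. Thus
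$$\sqrt{2t'}=r'(1+\alpha')\ge r(1+\alpha)=k\sqrt{2t}.\qquad\blacksquare$$

If $s'=f(\varepsilon\alpha)$, then $k=k(s')$ and $f(\alpha)=b(s')$.

We may assume $\Delta<\infty$. By Lemmas 2 and 3, the isolated group has total risk at most $1+(n-1)(1-s)^2$. By Lemma 1(3) at $v=1$, this risk is at least $1+(n-1)(1-\ell_n(1))^2$. Hence
$$\ell_n(1)\ge s.\tag{8}$$

**The trade-off.** Let $h=(2d)^{-1/4}$, so that $\mathbb E(1-\xi)_+=\frac12\mathbb E|\xi-1|\le h^2$. Parts 1 and 2 of Lemma 1 give
$$\mu_{N/m}(v')-h^2v'\le\mu_{N/m}(v)+(v'-v)\ell_N(v).\tag{9}$$
Take $p=1$, or $p=2$ in the convex case. Since $7h\le6d^{-1/4}$, it suffices to prove the bound with $\Gamma_p(s-7h)$. We may assume this is positive, so $h<1/7$.

Let $\alpha$ be optimal for $\mu_\varepsilon(1-h)$, and put $s'=f(\varepsilon\alpha)$. By (8) and (9) with $N=n$, $v=1$ and $v'=1-h$,
$$hs\le\mu_\varepsilon(1)-\mu_\varepsilon(1-h)+h^2\le hs'+h^2 .$$
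So $s'\ge s-h$. Write $b=b(s')$ and $k=k(s')$. Since $bk^p=(s'/\varepsilon)k^{p-1}$ and $(1-6h)s'\ge s-7h$,
$$(1-6h)bk^p\ge b(s-7h)\,k(s-7h)^p>2.\tag{10}$$
This forces $s'>\varepsilon$. Hence $b>1/2$ and $b-h\ge(1-2h)b$.

Take $t'<(1-h)k^p$ and $v=(1-h)t'$. By Lemma 4, an optimal $\alpha'$ for $\mu_1(t')$ has $f(\alpha')\ge b$. By (9) with $N=m$,
$$ht'\ell_m(v)\ge\mu_1(t')-\mu_1(v)-h^2t'\ge ht'(b-h).$$
Let $t'$ increase to $(1-h)k^p$. By (10), eventually $(b-h)v>2$. Then $v\ge1$, and $v\ell^2-2\ell$ is increasing for $\ell\ge b-h$. Lemma 1(3) and (10) now give
$$\frac m{m-1}\Delta\ge(1-h)^2k^p(b-h)^2-2b\ge b\big((1-6h)bk^p-2\big)\ge\Gamma_p(s-7h).$$

**Every dimension.** Let the pair be safe, so $d\ge3$ by Proposition 1. The digamma function at $x$ exceeds $\log(x-\frac12)$, which gives
$$\mathbb E\log_+(1/\xi)\le\mathbb E(\xi-1)_+-\mathbb E\log\xi\le(2d)^{-1/2}+\log\tfrac d{d-1}<\tfrac56 .$$
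Consequently, if $t\mu_{N/m}'(t)\le\kappa$ almost everywhere on $(0,v]$, Lemma 1(1) gives
$$0\le\mu_{N/m}(v)-\Phi_N(v)\le\tfrac56\kappa.\tag{11}$$

Lemma 1(3) and $\ell_m\le1$ give $\ell_m(v)\le2/v$ for all $v>0$. Fix $t_0$, and let $\kappa\le t_0$ be the essential supremum of $t\mu_1'(t)$ on $(0,t_0]$. By concavity and (11), for almost every $t\le t_0$,
$$\tfrac{11}{12}t\mu_1'(t)\le\mu_1(t)-\mu_1(t/12)\le2\log12+\tfrac56\kappa .$$
Hence $\kappa\le60$ for every $t_0$.

If $\alpha$ is optimal for $\mu_\varepsilon(t)$, Lemma 4 gives $\mu_1'\ge f(\alpha)$ almost everywhere on $(0,tk)$. So $60\ge tkf(\alpha)=tf(\varepsilon\alpha)/\varepsilon$, that is, $t\mu_\varepsilon'(t)\le60\varepsilon$. By (8), Lemma 1(2) and (11),
$$\tfrac s2\le\Phi_n(1)-\Phi_n(\tfrac12)\le60\varepsilon\big(\log2+\tfrac56\big)<100\varepsilon.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 3

Any continuous, nonnegative, nonincreasing and nonconstant weight defines a pair $(\lambda,A)$. Both pairs below have force tending to zero. By Lemma 3, pooling can therefore be checked on the isolated group with means zero.

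It suffices to show that, for some fixed $s_1>s$, the isolated solution equals
$$w_i=\bar x+(1-s_1)(x_i-\bar x)\tag{12}$$
with probability tending to 1. Indeed, $\|\hat W\|\le\|Z\|$ by (7), so the risks then converge. Note that $\|x_e\|\to\sqrt2$ in probability as $d\to\infty$.

### D.1 The Convex Case

Given $\alpha,r_0>0$ and $c>\alpha(1+\alpha)r_0^2$, choose a smooth, concave, nondecreasing function $\omega\le c$ with $\omega(t)=\alpha(1+\alpha)t$ on $[0,r_0^2]$. Define $a>0$ by $a(1+a)=\omega(r^2)/r^2$. This weight is nonincreasing and $c$-regular, and it equals $\alpha$ on $[0,r_0]$.

Choose $s_1$ slightly above $s$, $\alpha$ with $f(\varepsilon\alpha)=s_1$, and $r_0$ slightly above $\sqrt2(1-s_1)$. With probability tending to 1, (12) has all distances below $r_0$ and is stationary. The isolated objective is strongly convex by (2), so (12) is its minimizer.

Since $\alpha(1+\alpha)(1-s_1)^2=b(s_1)k(s_1)^2$, we can take $c$ arbitrarily close to $2b(s)k(s)^2$. Theorem 1(c) gives
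$$\Delta\le\big(1-\tfrac1m\big)\,b(s_1)\,\big(c/2-2+4/d\big)_+ .$$
This proves both claims for $p=2$.

### D.2 The General Case

**Construction.** Choose $\alpha$ with $f(\varepsilon\alpha)=s$, and choose $\beta'>\beta>s/\varepsilon$ close to $s/\varepsilon$. Put $r_0=\sqrt{2\beta/\alpha}$. We pick a small $\delta\in(0,1)$ first and a small $\delta'>0$ afterwards. Let $P=T+Q$, where:

- $T$ has weight $\alpha$ on $[0,r_0]$, falling linearly to zero at some $r_1\le r_0+1$. We take $r_1$ so close to $r_0$ that $T\le\beta+\delta'$.
- $Q$ is the $2\delta r_0^2$-regular function from D.1 whose weight $q$ equals $\delta$ on $[0,r_0]$.

The force is bounded by a constant $K$ that does not depend on $\delta'$.

**Pooling.** Put $s_1=f(\varepsilon(\alpha+\delta))>s$. For small $\delta$ and $\|x_e\|$ near $\sqrt2$, we have $s_1\|x_e\|^2/2<\varepsilon\beta$. The bracket in (6) is at least $\varepsilon\beta$ when $\|w_e\|\ge r_0$. Inside that ball it is a quadratic with minimum $s_1\|x_e\|^2/2$, attained at $w_e=(1-s_1)x_e$. So (12) minimizes all terms of (6) at once.

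**A deterministic bound.** Return to all $m$ clients. Split $L=L_T+L_Q$, let $\alpha_e$ be the weight of $T$ at $r_e$, and put $u=L_Q\hat W$. Concavity in $r^2$ gives
$$T(r_e)\ge\beta-\frac{\beta\alpha_e}\alpha+\frac{\alpha_er_e^2}2,\qquad Q(\|x_e\|)-Q(r_e)\le\frac{q(r_e)}2\big(\|x_e\|^2-r_e^2\big).$$
Insert these into $\mathcal G(\hat W)\le\mathcal G(X)$ and use $L_Q\preceq\delta I$:
$$\|g\|^2+\langle\hat W,L_T\hat W\rangle\le\frac\beta\alpha\operatorname{tr}L_T+m\delta'+2\langle u,g\rangle+\delta\|g\|^2 .$$
Since $L_T\preceq\alpha I$, we have $\alpha\langle\hat W,L_T\hat W\rangle\ge\|g-u\|^2\ge\|g\|^2-2\langle u,g\rangle$. Therefore
$$(1-\delta)\|g\|^2-2\langle u,g\rangle\le\frac{\beta\operatorname{tr}L_T}{1+\alpha}+m\delta'.$$
Also $\|u\|^2\le\frac1m\sum_eq(r_e)^2r_e^2\le\delta r_0^2\operatorname{tr}L_Q$, so
$$2\langle u,g\rangle\le\sqrt\delta\,\big(\|g\|^2+r_0^2\operatorname{tr}L_Q\big).$$
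Put $\tau=\operatorname{tr}L/(1+\alpha+\delta)$. For small $\delta$, these inequalities and $L\preceq(\alpha+\delta)I$ give
$$\|g\|^2\le\beta'\tau+2m\delta',\qquad\operatorname{tr}S\ge\tau,\qquad\tau\le(m-1)f(\alpha+\delta).$$

**Harm.** The total excess risk is $\mathbb E[\|g\|^2-2\langle SX,Z\rangle]$. Let $\Pi$ project onto the span of the $\theta_i$. Then
$$\langle SX,Z\rangle=\operatorname{tr}S+\operatorname{tr}\big(S(ZZ^\top-I)\big)+\langle S\Theta,Z\Pi\rangle .$$
We have $\mathbb E\|ZZ^\top-I\|^2=m(m+1)/d$, $\mathbb E\|Z\Pi\|^2\le m^2/d$, and $\|S\Theta\|\le K\sqrt m+\|Z\|$. Hence, uniformly in $\Theta$,
$$\mathbb E\|\hat W-\Theta\|^2-m\le(\beta'-2)\,\mathbb E\tau+2m\delta'+O(d^{-1/2}).\tag{13}$$
Since $f(\alpha)=b(s)$ and $s/\varepsilon=b(s)k(s)$, this proves the bound on $\Delta$.

**Exact safety.** If $s/\varepsilon<2$, take $\beta'<2$ and $2\delta r_0^2\le1$. Let $D=\min_{i<j}\|\theta_i-\theta_j\|$ and $D_0=2r_0+4K+10$. By Markov's inequality, the pair with the closest means has $r_e\le D+2K+2$ with probability at least $1/2$.

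If $D\le D_0$, then $\mathbb E\tau$ is bounded below by a positive constant independent of $\delta'$ and $d$, because $q>0$. So the right side of (13) is negative for small $\delta'$ and large $d$.

If $D>D_0$, Gaussian concentration gives $\max_i\|z_i\|\le D/4$ outside an event of probability at most $me^{-dD^2/128}$. In that case every $r_e\ge D/2-2K>r_1$, so $T$ exerts no force. Thus $\hat W$ is stationary for the strongly convex objective built from $Q$ alone, and equals its minimizer $\hat W^Q$. Both estimators lie within $K\sqrt m$ of $X$. By Cauchy–Schwarz, their risks differ by at most $C_1e^{-dD^2/256}$.

For $r\ge r_0$ we have $f(q(r))\ge\delta r_0^2/(4r^2)$. Theorem 1(c), keeping only the closest pair, shows that $\hat W^Q$ has total excess risk at most $-C_2/D^2$ for $d\ge3$. The constants $C_1,C_2>0$ do not depend on $d$ or $\Theta$. For large $d$, the sum $C_1e^{-dD^2/256}-C_2/D^2$ is negative for all $D>D_0$. Hence $\Delta=0$. ∎
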